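\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\polylog}{polylog}

\title{Private Stochastic Convex Optimization:\\
Hiding the Iterates Can Save Exponentially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

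\begin{document}
\maketitle

\begin{abstract}
Noisy gradient methods are usually proved private by showing that their whole sequence of iterates is private. We show that this property can be exponentially expensive. For non-smooth convex losses on the $d$-point simplex that are Lipschitz in the Kolmogorov distance, we give a differentially private first-order algorithm with $2^{O(\log^* d)}$ samples and $\polylog d$ oracle queries. Every algorithm with private iterates and $\polylog d$ queries needs $\tilde\Omega(\sqrt{\log d})$ samples, whatever its potential, noise distribution, noise correlation or sampling scheme. On products of simplices we determine both the sample and the oracle complexity of such algorithms up to logarithmic factors. They can run in linear time at their best sample size only in a high-privacy regime.
\end{abstract}

\section{Introduction}

A model trained on personal records should not expose those records, and differential privacy is the usual way to make this demand precise. A basic test case is stochastic convex optimization. Given $n$ i.i.d.\ samples from a distribution $\cD$, the task is to solve
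\begin{equation}\label{eq:sco}
\min_{w\in\cW}F(w)=\E_{z\sim\cD}[f(w,z)],
\end{equation}
where $\cW$ is convex and each $f(\cdot,z)$ is convex and Lipschitz in a given norm. The resources of interest are the number of samples and the number of first-order oracle queries.

The most common approach is to add noise to the gradients of a first-order method. \citet{AMU20} showed that noisy mirror descent with the Euclidean potential attains the optimal risk for non-smooth losses in linear time, provided that the privacy parameter satisfies $\eps\lesssim1/\sqrt n$. Like most analyses of this kind, theirs proves that the entire sequence of iterates is private. They closed by asking what can be achieved with other potentials, if the privacy mechanism is adapted to the geometry.

Behind this question lies the hope for a general recipe: choose the right potential, shape the noise to match, and obtain an optimal and efficient private algorithm. We show that there is no such recipe. The obstacle is the privacy of the iterates, so no choice of potential or noise can remove it.

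Our examples are classical. The domain is the probability simplex on $d$ ordered points, and the norm is the Kolmogorov distance. Equivalently, we optimize over bounded monotone functions in the supremum norm, as in isotonic regression and calibration. We also consider products of $v$ such simplices, which describe additive models with $v$ monotone components. For constant accuracy and $\polylog d$ queries, our results are as follows. The notation $\tilde\Theta$ hides powers of $\log\log d$, and Theorem~\ref{thm:main} gives the precise statement.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\hline
Domain & What is private & Samples & Queries\\
\hline
one simplex, $\eps=1$ & the output & $2^{O(\log^*d)}$ & $\tilde O(\log^2d)$\\
one simplex, $\eps=1$ & all iterates & $\tilde\Theta(\sqrt{\log d})$ & $\tilde\Theta(\log d)$\\
$v$ simplices & all iterates & $\tilde\Theta(\sqrt{v\log d}/\eps)$ & $\tilde\Theta(\sqrt v\log d)$\\
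\hline
\end{tabular}
\end{center}

The first two rows show that hiding the iterates can reduce the sample complexity by more than any fixed tower of exponentials. The comparison is between minimax guarantees over all convex Lipschitz losses. The last row shows that a high-privacy restriction like that of \citet{AMU20} can be necessary for linear time. For example, let $v\approx\log d=N$ and $\eps=1$. Then $\tilde O(N)$ samples suffice with privacy and $O(N)$ queries suffice without it, but private iterates require $\tilde\Omega(N^{3/2})$ queries.

\section{Notation and Preliminaries}

Let $d\ge2$ and $v\ge1$. We write $[d]=\{1,\dots,d\}$, $\log$ for the natural logarithm and $\log^*$ for the iterated logarithm. For $x\in\R^d$ and $I\subseteq[d]$, put $x(I)=\sum_{r\in I}x(r)$. Let $C_x(q)=x([q])$, with $C_x(0)=0$. The Kolmogorov norm is $\|x\|_K=\max_q|C_x(q)|$. With $\Delta_d$ denoting the probability simplex, our domain and norm are
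\[
\cW=(\Delta_d)^v,\qquad \|w\|=\frac1v\sum_{j=1}^v\|w_j\|_K .
\]
The diameter of $\cW$ is $1$. Each loss $f(\cdot,z)$ is convex and $1$-Lipschitz on $\R^{v\times d}$ in this norm. By duality, each of its subgradients $g=(g_1,\dots,g_v)$ satisfies
\begin{equation}\label{eq:dual}
v\,g_j\in\operatorname{conv}\{\pm\mathbf 1_{[q]}:q\in[d]\}\qquad\text{for all }j\in[v].
\end{equation}

An algorithm accesses the dataset $S=(z_1,\dots,z_n)$ through a first-order oracle. A query is a pair $(w,i)\in\cW\times[n]$. The answer is $f(w,z_i)$ and a subgradient determined by $w$ and $z_i$. The \emph{excess risk} of an algorithm with output $\hat w$ is the supremum over $\cD$ of $\E[F(\hat w)]-\min_\cW F$.

For the upper bounds we fix $w^\circ\in\cW$ and subtract $f(w^\circ,z)$ from each loss, so that losses lie in $[-1,1]$ on $\cW$. The empirical risk is $\hat F(w)=\frac1n\sum_if(w,z_i)$. A function on $[d]$ is \emph{quasi-convex} if its sublevel sets are intervals, and \emph{quasi-concave} if its negative is quasi-convex.

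\subsection{Mirror descent and potential functions}

We use the entropy potential $\Phi(w)=\frac1v\sum_{j,r}w_j(r)\log w_j(r)$. On $\cW$ it has range $\log d$ and is $1$-strongly convex in the norm $\frac1v\sum_j\|w_j\|_1$. The standard regret bound therefore reads as follows.

\begin{theorem}[\citealp{Nes09}]\label{thm:md}
Let $P\subseteq\cW$ be nonempty, closed and convex. Let $g^1,\dots,g^T$ have all entries in $[-1/v,1/v]$. Put $\eta=\sqrt{2\log(d)/T}$ and $w^t=\argmin_{w\in P}\{\eta\sum_{s<t}\ip{g^s}{w}+\Phi(w)\}$. Then $\sum_{t=1}^T\ip{g^t}{w^t-u}\le\sqrt{2T\log d}$ for every $u\in P$.
\end{theorem}

\subsection{Differential privacy}

\begin{definition}[\citealp{DMNS06}]
A mechanism $\mathcal M$ is $(\eps,\delta)$-differentially private (DP) if $\Prob(\mathcal M(S)\in E)\le e^\eps\Prob(\mathcal M(S')\in E)+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one sample.
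\end{definition}

\begin{definition}\label{def:iter}
Consider a randomized algorithm that adaptively makes queries $(w^1,i_1),\dots,(w^Q,i_Q)$ and outputs $\hat w\in\cW$. It has \emph{$(\eps,\delta)$-private iterates} if $S\mapsto(w^1,\dots,w^Q,\hat w)$ is $(\eps,\delta)$-DP.
\end{definition}

Such an algorithm may keep its sample indices secret, reuse samples, store exact gradients, and perform unlimited computation. The definition thus allows subsampling, shuffling and arbitrary correlated noise. It does not cover methods whose query points depend non-privately on the data, such as output perturbation.

We use the following known results, with all parameters in $(0,1]$.

\begin{theorem}[\citealp{DRV10,BBG18}]\label{thm:comp}
The adaptive composition of $T$ mechanisms that are each $(\eps_0,\delta_0)$-DP is $(T\eps_0,T\delta_0)$-DP. For every $\delta'>0$ it is also $(\eps_0\sqrt{2T\log(1/\delta')}+2T\eps_0^2,\;T\delta_0+\delta')$-DP. Applying a $(1,\delta_0)$-DP mechanism to a secret uniformly random subset of $b$ out of $n$ samples is $(2b/n,\delta_0)$-DP.
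\end{theorem}

\begin{theorem}[Quasi-concave selection, \citealp{BNS16}]\label{thm:select}
There is a number $\Gamma=2^{O(\log^*d)}\eps^{-1}\log(2/(\beta\delta))$ with the following property. Let $s(S,\cdot):[d]\to\R$ be a score whose values change by at most $1$ when one sample changes. There is an $(\eps,\delta)$-DP mechanism which, whenever $s(S,\cdot)$ is quasi-concave with maximum at least $\Gamma$, returns $q$ with $s(S,q)\ge\Gamma/2$ with probability at least $1-\beta$.
\end{theorem}

\begin{theorem}[Threshold release, \citealp{BNSV15}]\label{thm:release}
Let $b\ge2^{O(\log^*d)}(\alpha\eps)^{-1}\polylog(2/(\alpha\eps\delta))$. There is an $(\eps,\delta)$-DP mechanism which, given $b$ points of $[d]$, estimates their empirical distribution function to uniform error $\alpha$ with probability at least $1-\alpha$.
\end{theorem}

We also use the familiar fact that privacy implies generalization in expectation.

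\begin{lemma}\label{lem:gen}
If $\hat w$ is $(\alpha,\alpha)$-DP with $\alpha\le1$, then $\E[F(\hat w)]-\min_\cW F\le\E[\hat F(\hat w)-\min_\cW\hat F]+6\alpha$.
\end{lemma}
\begin{proof}
Let $\hat w^{(i)}$ be the output when $z_i$ is replaced by an independent copy. Since $f+1\in[0,2]$, privacy gives
\[
\E[F(\hat w)]=\E[f(\hat w^{(i)},z_i)]\le\E[f(\hat w,z_i)]+2(e^\alpha-1)+2\alpha .
\]
Average over $i$, and use $e^\alpha-1\le2\alpha$ and $\E[\min_\cW\hat F]\le\min_\cW F$.
\end{proof}

\section{Related Work}

\paragraph{Euclidean geometry.}
On the Euclidean ball in dimension $p$, the optimal risk is $1/\sqrt n+\sqrt p/(\eps n)$ up to the dependence on $\delta$ \citep{BST14,BFTT19}. Noisy SGD attains it without smoothness \citep{BFGT20}, so private iterates have no statistical cost there. Faster algorithms were given by \citet{FKT20} for smooth losses, and by \citet{AMU20}, \citet{AFKT21}, \citet{KLL21} and \citet{Car23} for non-smooth losses.

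\paragraph{Other geometries.}
Noisy mirror descent with non-Euclidean potentials was studied by \citet{TTZ14}, \citet{AFKT21} and \citet{BGN21}. \citet{GLLST23} handle general norms with a regularized exponential mechanism, and ask for near-optimal query complexity in that generality. See \citet{GST26} for recent progress with value queries. In our geometry, the bound of \citet{GLLST23} requires about $\sqrt{vd\log d}/\eps$ samples. \citet{GKKM22} study private isotonic regression, where each loss depends on the monotone function at a single point. Our losses may depend on the whole function.

\paragraph{Hidden iterates and private oracles.}
Hiding the iterates is known to improve the privacy analysis of particular algorithms \citep{FMTT18,AT22,WA26}. These results do not give lower bounds for other algorithms with private iterates, such as those with correlated noise \citep{Kai21}. The closest lower bound is due to \citet{MN25}. On the Euclidean ball with $p\gtrsim1/\alpha^2$, they show that accuracy $\alpha$ needs $\Omega(\min\{\sqrt p/\alpha^2,p/\log(1/\alpha)\})$ queries if the optimizer sees only a privatized message about each minibatch. Their model and ours are formally incomparable, and their theorem concerns queries rather than samples. \citet{BSU17} prove exponential separations between offline, online and adaptive private query answering. There the queries are imposed on the mechanism, whereas an optimizer chooses its own.

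\paragraph{Techniques.}
Our algorithm fixes one parameter at a time by quasi-concave selection. \citet{BMNS19} did this with the coordinates of a center point, and we do it with the quantiles of a distribution. Our lower bound combines a chain of hidden affine pieces \citep{NY83} with fingerprinting \citep{Tar08,BUV14,DSSUV15}. The prior that is uniform in log-odds appears in \citet{PTU24}. The new ingredient is a family of decoy intervals that makes the query points of any accurate optimizer carry a fingerprint.

\section{Algorithm and Utility Analysis}

We begin with the algorithm that protects only its output. It rests on two observations. A distribution is determined up to Kolmogorov distance $1/k$ by $k-1$ quantiles. Moreover, the best empirical risk compatible with a given quantile is a quasi-convex function of its position.

Fix a nonempty polytope $P\subseteq\cW$, a block $j\in[v]$ and a level $a\in(0,1)$. For $q\in[d]$, define
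\[
P^+_q=\{w\in P:C_{w_j}(q)\ge a\},\qquad
P^-_q=\{w\in P:C_{w_j}(q-1)\le a\},\qquad
P_q=P^+_q\cap P^-_q .
\]
Thus $P_q$ consists of the points of $P$ whose $j$th block has an $a$-quantile at $q$. These sets cover $P$. Let $G(q)$, $G^+(q)$ and $G^-(q)$ be the minima of $n\hat F$ over $P_q$, $P_q^+$ and $P_q^-$. We assign the value $2n$ to an empty set.

\begin{lemma}\label{lem:quasi}
The function $G^+$ is nonincreasing, $G^-$ is nondecreasing, and $G=\max\{G^+,G^-\}$.
\end{lemma}
\begin{proof}
Distribution functions are nondecreasing, so $P_q^+$ grows with $q$ and $P_q^-$ shrinks. Clearly $G\ge\max\{G^+,G^-\}$, with equality if $P_q^+$ or $P_q^-$ is empty.

Otherwise, let $w^+$ and $w^-$ minimize $\hat F$ over these two sets. If $C_{w^-_j}(q)\ge a$, then $w^-\in P_q$. If not, some point $w$ on the segment from $w^-$ to $w^+$ has $C_{w_j}(q)=a$, and hence lies in $P_q$. In both cases convexity gives $G(q)\le\max\{G^+(q),G^-(q)\}$.
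\end{proof}

Evaluating $G$ at all $d$ positions would take too many queries. The next lemma avoids this by bisection on $G^+$ and $G^-$. Its proof is in Appendix~\ref{app:score}.

\begin{lemma}\label{lem:score}
A deterministic procedure with $O(n^4\log^2d)$ queries computes a quasi-convex function $\tilde G:[d]\to\R$ with $\max_q|\tilde G(q)-G(q)|\le2$. Within the same budget, it computes a number $\mu$ with $|\mu-n\min_\cW\hat F|\le1$.
\end{lemma}

Given $\alpha,\eps,\delta\in(0,1/2]$, set
\[
k=\lceil1/\alpha\rceil,\qquad R=v(k-1),\qquad
(\eps_0,\delta_0,\beta)=\frac{(\eps,\delta,\alpha)}{R+1}.
\]
Let $\Gamma$ be given by Theorem~\ref{thm:select} for $(\eps_0,\delta_0,\beta)$. We may assume that $\Gamma\ge\log(1/\beta)/\eps_0\ge1$. Algorithm~\ref{alg:quant} fixes $R$ quantiles in turn, and lets the risk increase slightly at each step.

\begin{algorithm}[h]
\caption{\texttt{Private Quantile Fixing}}\label{alg:quant}
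\begin{algorithmic}[1]
\STATE Compute $\mu$ by Lemma~\ref{lem:score}
\STATE $\lambda\leftarrow\mu+\mathrm{Laplace}(4/\eps_0)+4\Gamma+1$ and $P\leftarrow\cW$
\FOR{each $j\in[v]$ and each $a\in\{1/k,\dots,(k-1)/k\}$}
\STATE $\lambda\leftarrow\lambda+8\Gamma$
\STATE Compute $\tilde G$ for $(P,j,a)$ by Lemma~\ref{lem:score}
\STATE Select $q$ by Theorem~\ref{thm:select} with score $s(S,q)=(\lambda-\tilde G(q))/6$
\STATE If $P_q\ne\emptyset$, set $P\leftarrow P_q$
\ENDFOR
\ENSURE The lexicographically first point $\hat w$ of $P$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:utility}
If $n\ge18R\Gamma/\alpha$, then on every dataset Algorithm~\ref{alg:quant} satisfies $\E[\hat F(\hat w)]-\min_\cW\hat F\le3\alpha$.
\end{theorem}
\begin{proof}
Write $M=n\min_\cW\hat F$. With probability at least $1-\beta$, the Laplace variable has magnitude at most $4\Gamma$. Then $M\le\lambda\le M+10\Gamma$ initially, and throughout the run
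\begin{equation}\label{eq:lambda}
\lambda\le M+18R\Gamma\le M+\alpha n<2n .
\end{equation}

We claim that each iteration preserves the inequality $n\min_P\hat F\le\lambda$, except with probability $\beta$. Since the sets $P_q$ cover $P$, we have $\min_qG(q)=n\min_P\hat F$. After $\lambda$ is increased, the maximum score is therefore at least $(8\Gamma-2)/6\ge\Gamma$. The score is quasi-concave, so with probability at least $1-\beta$ the selected $q$ has score at least $\Gamma/2$. In that case
\[
G(q)\le\tilde G(q)+2\le\lambda-3\Gamma+2\le\lambda .
\]
By \eqref{eq:lambda}, $P_q$ is nonempty. It replaces $P$, and the claim follows.

With probability at least $1-\alpha$, all these events occur. Let $w$ and $w'$ belong to the final polytope. Fix a block $j$, a position $r$ and a level $a$, and let $q$ be the position selected for $(j,a)$. If $r\ge q$, then $C_{w_j}(r)$ and $C_{w'_j}(r)$ are both at least $a$. If $r<q$, both are at most $a$. So no level lies strictly between them, which gives $\|w-w'\|\le1/k\le\alpha$. Hence
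\[
\hat F(\hat w)\le\min_P\hat F+\alpha\le\min_\cW\hat F+2\alpha .
\]
On the remaining event, the excess empirical risk is at most $1$.
\end{proof}

\section{Privacy Proof}

The procedure of Lemma~\ref{lem:score} uses exact gradients, and its query points are not private. This does no harm, because its results approximate optimal values that have low sensitivity.

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:quant} is $(\eps,\delta)$-DP.
\end{theorem}
\begin{proof}
Replacing one sample changes $n\hat F$ by at most $2$ at every point of $\cW$. It therefore changes $\mu$ by at most $4$, so the initial value of $\lambda$ is $(\eps_0,0)$-DP.

Now fix this value and the earlier selections. They determine the current $\lambda$ and $P$, and also which sets $P_q$ are empty. Replacing one sample changes $G(q)$ by at most $2$, and hence changes $\tilde G(q)$ by at most $6$. The score thus has sensitivity $1$, and each selection is $(\eps_0,\delta_0)$-DP. The output is a function of these $R+1$ releases, so Theorem~\ref{thm:comp} completes the proof.
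\end{proof}

Together, the utility and privacy bounds give the following guarantee for Problem~\eqref{eq:sco}.

\begin{theorem}\label{thm:hidden}
Let $\alpha,\delta\in(0,1/2]$ and $\eps\in(0,1]$. There is an $(\eps,\delta)$-DP algorithm with excess risk at most $9\alpha$ that uses
\[
n=2^{O(\log^*d)}\,\frac{v^2\log(v/(\alpha\delta))}{\alpha^3\min\{\eps,\alpha\}}
\quad\text{samples and}\quad
O\!\left(\frac{v\,n^4\log^2d}{\alpha}\right)\quad\text{queries.}
\]
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:quant} with privacy parameters $\min\{\eps,\alpha\}$ and $\min\{\delta,\alpha\}$, and with $n=\lceil18R\Gamma/\alpha\rceil$. Apply Theorems~\ref{thm:utility} and~\ref{thm:privacy} and Lemma~\ref{lem:gen}. Lemma~\ref{lem:score} is invoked $R+1=O(v/\alpha)$ times.
\end{proof}

\begin{remark}
Some dependence on $d$ is unavoidable. For $v=1$, the losses $|C_w(x)-y|$ with $y\in\{0,1\}$ express proper learning of thresholds, since we can draw a threshold from $\hat w$. That task needs $\Omega(\log^*d)$ samples for a small constant $\eps$ and $\delta\ll1/n^2$ \citep{BNSV15}.
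\end{remark}

\section{Lower Bounds for Private Iterates}

\begin{theorem}\label{thm:lower}
Suppose that an algorithm uses $n$ samples and $Q$ queries, has $(\eps,\delta)$-private iterates, and has excess risk at most $1/128$. Put
\[
\Lambda=\log(32n),\qquad K=4000\,Q\lceil\log_2d\rceil,\qquad m=\left\lfloor\frac{\log d}{\log K}\right\rfloor .
\]
If $\eps\le1$ and $\delta\le1/(128n\Lambda)$, then
\[
n\ge\frac{\sqrt{mv}}{64\,\eps\Lambda}
\qquad\text{and}\qquad
Q\ge\frac{m\sqrt v}{64\log^{3/2}(100nQ)} .
\]
\end{theorem}

The proof uses only the privacy of the query points, so it applies even if the output is not private.

The minimizer is hidden at the end of a chain of $m$ nested intervals. The oracle reveals an interval only after a query has put mass on the previous one. Each interval has a decoy, which occurs in a random fraction of the samples. If the decoy occurs in every sample, it cannot be told apart from the true interval, so it must often be tried. If it occurs in no sample, it cannot be found. The record of which decoys were tried is therefore correlated with the samples, and privacy limits this correlation.

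\subsection{The hard instance}

We may assume that $m\ge1$. Let $\kappa=1/(208m)$. We carry out the following construction independently in each block $j$, and omit the index $j$ when the block is fixed.

Let $J_0=[K^m]\subseteq[d]$. For $t=1,\dots,m$, split $J_{t-1}$ into $K$ equal intervals, and choose a uniformly random ordered pair $(J_t,D_t)$ of distinct ones. We call $D_t$ the \emph{decoy}. Independently, draw a bias $p_t$ as follows. With probability $1/2$, set $p_t=1$. Otherwise, set $p_t=1/(1+e^{-u})$ with $u$ uniform on $[-\Lambda,\Lambda]$. The intervals and biases of all blocks form the \emph{instance}.

Given the instance, a sample $z$ is generated from independent bits $b_{jt}\sim\mathrm{Bernoulli}(p_{jt})$. Its loss is $f(w,z)=\frac1{8v}\sum_jh_j(w_j)$, where in each block
\begin{equation}\label{eq:hard}
h(x)=\max_{t\in[m]}\Big(-9\kappa t-\min\big\{2x(J_t)+2b_t\,x(D_t),\ x(J_t)+4\kappa\big\}\Big).
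\end{equation}
This is a maximum of affine functions. Since $|x(I)|\le2\|x\|_K$ for every interval $I$, it is $8$-Lipschitz. So $f$ is convex and $1$-Lipschitz. The oracle returns the subgradient of least Euclidean norm. Any rule that depends only on the loss near the query point would serve equally well. We write $b_{ijt}$ for the bits of the $i$th sample.

For $x\in\Delta_d$, let $\tau(x)$ be the first $t$ with $x(J_t)\le4\kappa$, or $\infty$ if there is none. We say that $x$ \emph{touches} an interval $I$ if $x(I)\ge\kappa$.

\begin{lemma}\label{lem:local}
Let $x\in\Delta_d$ and $\tau=\tau(x)$. The following statements hold in a neighborhood of $x$ in $\R^d$.
\begin{enumerate}
\item For $t<\tau$, the minimum in \eqref{eq:hard} equals its second argument.
\item No term with $t>\tau$ attains the maximum.
\item If $x$ touches neither $J_t$ nor $D_t$, then $\tau\le t$ and the minimum in term $t$ equals its first argument.
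\end{enumerate}
In particular, near $x$ the function $h$ depends on no bit other than $b_\tau$.
\end{lemma}
\begin{proof}
By continuity, it suffices to check strict inequalities at $x$. If $t<\tau$, then $x(J_t)>4\kappa$, so $2x(J_t)+2b_tx(D_t)>x(J_t)+4\kappa$. If $t>\tau$, term $t$ is at most $-9\kappa(\tau+1)$, whereas term $\tau$ is at least $-9\kappa\tau-8\kappa$. Finally, if $x(J_t),x(D_t)<\kappa$, then $\tau\le t$ and $2x(J_t)+2b_tx(D_t)<x(J_t)+3\kappa$.
\end{proof}

\subsection{The queries carry a fingerprint}

Let $y_{jt}$ be the indicator that the $j$th block of some query point touches $D_{jt}$. Given the instance, $y$ is a function of the query points alone. For $p\in[0,1]$, let $\varphi_{jt}(p)$ be the expectation of $y_{jt}$ when $p_{jt}$ is set to $p$ and everything else is drawn as above. Put $N=mv$.

\begin{lemma}\label{lem:ends}
We have $\varphi_{jt}(0)\le1/16$ for all $j,t$, and $\frac1N\sum_{j,t}\varphi_{jt}(1)\ge1/4$.
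\end{lemma}
\begin{proof}
If $p_{jt}=0$, the losses do not depend on $D_{jt}$. Given everything else, $D_{jt}$ is uniform over $K-1$ disjoint intervals, and each query touches at most $1/\kappa$ of them. Since $m\le\log_2d$, this gives $\varphi_{jt}(0)\le208mQ/(K-1)\le1/16$.

Next we record what accuracy implies. For all values of the bits, a point mass in $J_m$ has $h\le-1$. On the other hand, term $m$ shows that every $x\in\Delta_d$ satisfies
\[
h(x)\ge-x(J_m)-13\kappa m=-x(J_m)-1/16 .
\]
Put $e_j=\E[1-\hat w_j(J_{jm})]$. The bound $1/128$ on the excess risk gives $\frac18(\frac1v\sum_je_j-\frac1{16})\le\frac1{128}$, that is,
\begin{equation}\label{eq:acc}
\frac1v\sum_je_j\le\frac18 .
\end{equation}

Fix $(j,t)$ and condition on $p_{jt}=1$, so that $b_{ijt}=1$ for all $i$. Fix also the algorithm's coins, all bits, the other blocks, the intervals of block $j$ at levels below $t$, and the \emph{unordered} pair $\{J_{jt},D_{jt}\}$. The order of this pair is still uniform.

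By Lemma~\ref{lem:local}, the answer to a query that touches neither member of the pair does not depend on the deeper intervals. It does not depend on the order either, because the first argument of the minimum in term $t$ is now symmetric in $J_{jt}$ and $D_{jt}$. By induction, the run is determined up to and including the choice of the first query that touches a member of the pair.

Let $E$ be the event that such a query exists. It is determined by what we have fixed. On $E$, that query touches a fixed member of the pair, which is the decoy with probability $1/2$. Hence $\varphi_{jt}(1)\ge\frac12\Prob(E\mid p_{jt}=1)$. Off $E$, the output is fixed, so $\hat w_j(J_{jm})\le\hat w_j(J_{jt})$ has conditional expectation at most $1/2$. Therefore
\[
\E[\hat w_j(J_{jm})\mid p_{jt}=1]\le\tfrac12+\tfrac12\Prob(E\mid p_{jt}=1)\le\tfrac12+\varphi_{jt}(1).
\]
Since $\Prob(p_{jt}=1)=1/2$, the left side is at least $1-2e_j$. Thus $\varphi_{jt}(1)\ge\frac12-2e_j$, and \eqref{eq:acc} finishes the proof.
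\end{proof}

Define the correlation of the queries with sample $i$ as $T_i=\sum_{j,t}y_{jt}(b_{ijt}-p_{jt})$.

\begin{lemma}\label{lem:finger}
We have $\sum_{i=1}^n\E[T_i]\ge N/(32\Lambda)$.
\end{lemma}
\begin{proof}
Fix $(j,t)$ and drop these indices. The run depends on $p$ only through the column $b=(b_1,\dots,b_n)$. Hence
\[
\varphi(p)=\sum_{b\in\{0,1\}^n}p^{|b|}(1-p)^{n-|b|}\,\psi(b),
\]
where $\psi(b)\in[0,1]$ does not depend on $p$. Differentiating with $p(u)=1/(1+e^{-u})$ gives
\[
\frac{\mathrm d}{\mathrm du}\varphi(p(u))=\E\Big[y\sum_i(b_i-p)\,\Big|\,p=p(u)\Big].
\]
The atom at $p=1$ contributes nothing to the correlation. Integrating over the rest of the prior yields
\[
\E\Big[y\sum_i(b_i-p)\Big]=\frac{\varphi(p(\Lambda))-\varphi(p(-\Lambda))}{4\Lambda}.
\]
At $u=\Lambda$ the column is all ones except with probability at most $ne^{-\Lambda}=1/32$. At $u=-\Lambda$ it is all zeros, with the same exception. The numerator is therefore at least $\varphi(1)-\varphi(0)-1/16$. By Lemma~\ref{lem:ends}, its average over $(j,t)$ is at least $1/8$.
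\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We bound the same correlation from above in two ways. Both arguments condition on the instance. For each $i$, consider a second run in which $z_i$ is replaced by an independent copy. The query points of this run are independent of the original bits $(b_{ijt})_{j,t}$. For every fixed pair of datasets, the query sequences of the two runs are $(\eps,\delta)$-indistinguishable.

\paragraph{Samples.}
Let $T_i'$ be defined like $T_i$, with the original bits but with $y$ taken from the second run. By independence, $\E[T_i']=0$ and $\E[(T_i')^2]\le N/4$. So $\E[(T'_i)_+]=\E[(T'_i)_-]\le\sqrt N/4$. Both $|T_i|$ and $|T_i'|$ are at most $N$. Integrating the privacy inequality over tail events gives
\[
\E[(T_i)_+]\le e^\eps\,\E[(T_i')_+]+\delta N,\qquad
\E[(T_i)_-]\ge e^{-\eps}\,\E[(T_i')_-]-\delta N .
\]
Hence $\E[T_i]\le\eps\sqrt N+2\delta N$. Averaging over the instance and applying Lemma~\ref{lem:finger}, we obtain
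\[
\frac N{32\Lambda}\le n\eps\sqrt N+2n\delta N\le n\eps\sqrt N+\frac N{64\Lambda}.
\]
This is the first claim.

\paragraph{Queries.}
For $A\subseteq[Q]$, define
\[
\mathcal C(A)=\{(j,\tau_j(w^s_j)):s\in A,\ j\in[v],\ \tau_j(w_j^s)<\infty\},\qquad
T_i(A)=\sum_{(j,t)\in\mathcal C(A)}y_{jt}(b_{ijt}-p_{jt}).
\]
The set $\mathcal C(A)$ is determined by the query points and has at most $v|A|$ elements. Let $A_i=\{s:i_s=i\}$ be the set of times at which sample $i$ is queried.

By Lemma~\ref{lem:local}, we can simulate the run by drawing each bit only when it is first needed. For sample $i$, this draws the bits indexed by $\mathcal C(A_i)$. Given the completed simulation, $y$ is fixed and every undrawn bit $b_{ijt}$ still has mean $p_{jt}$. Therefore
\begin{equation}\label{eq:read}
\E[T_i]=\E[T_i(A_i)].
\end{equation}

The set $A_i$ is secret, so we take a union bound over its possible values. Let $L=\log(100nQ)$, and let $B_i$ be the event that $T_i(A)>|A|\sqrt{vL}$ for some nonempty $A\subseteq[Q]$. This event depends only on the query points and on the bits of sample $i$.

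Suppose that the query points come from the second run. Then Hoeffding's inequality bounds the probability for a fixed $A$ by $e^{-2|A|L}$. The union over $A$ has probability at most $\sum_{r\ge1}(Qe^{-2L})^r\le2Qe^{-2L}$. For the real run, privacy now gives
\[
\Prob(B_i)\le6Qe^{-2L}+\delta\le\frac{6}{10^4n^2}+\frac1{128n\Lambda}\le\frac1{64n\Lambda},
\]
where the last step uses $\Lambda\le4n$. We always have $T_i(A_i)\le N$ and $\sum_i|A_i|=Q$. So Lemma~\ref{lem:finger} and \eqref{eq:read} yield
\[
\frac N{32\Lambda}\le Q\sqrt{vL}+\frac N{64\Lambda}.
\]
Since $N=mv$ and $\Lambda\le L$, the second claim follows. \qed

\section{Other Approaches}

We now return to noisy mirror descent with subsampling. With the entropy potential and a mechanism designed for the Kolmogorov geometry, it matches both lower bounds at once.

\begin{theorem}\label{thm:public}
Let $\alpha,\delta\in(0,1/2]$ and $\eps\in(0,1]$. There is an algorithm with $(\eps,\delta)$-private iterates and excess risk at most $19\alpha$ that uses
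\[
n=\ell\cdot\frac{\sqrt{v\log d}}{\alpha^2\min\{\eps,\alpha\}}
\quad\text{samples and at most}\quad
\ell\cdot\frac{\sqrt v\log d}{\alpha^3}\quad\text{queries,}
\]
where $\ell=2^{O(\log^*d)}\polylog\big(v\log(d)/(\alpha\delta)\big)$.
\end{theorem}
\begin{proof}
Replace $\eps$ and $\delta$ by their minima with $\alpha$. Set
\[
T=\lceil2\log(d)/\alpha^2\rceil,\qquad
\delta_1=\frac{\delta}{2T(v+1)},\qquad
\eps_1=\frac1{\sqrt{8v\log(1/\delta_1)}} .
\]
Let $b$ be the sample size in Theorem~\ref{thm:release} for domain size $2d$ and parameters $(\alpha,\eps_1,\delta_1)$. Then $b\le\ell\sqrt v/\alpha$.

At step $t$, query a fresh random subset of $b$ samples at $w^t$. For each returned subgradient $g$ and each block $j$, use \eqref{eq:dual} to round $vg_j$ without bias to one of the $2d$ vectors $\pm\mathbf 1_{[q]}$. Let $\bar g_j$ be the average of the $b$ rounded vectors in block $j$. Given the past, $\bar g/v$ is an unbiased estimate of a subgradient of $\hat F$ at $w^t$.

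Order the $2d$ vectors first by sign and then by $q$, and apply Theorem~\ref{thm:release} in each block. Each coordinate of $\bar g_j$ is a difference of two interval frequencies. After clipping to $[-1,1]$, we thus obtain an estimate $\tilde g_j$ with $\E\|\tilde g_j-\bar g_j\|_\infty\le4\alpha+2\alpha$. Here the second term accounts for failure of the release.

Feed $\tilde g/v$ to the method of Theorem~\ref{thm:md} with $P=\cW$, and output the average iterate. The average regret is at most $\alpha$. Since $\Delta_d$ has $\ell_1$-diameter $2$, the estimation errors add at most $12\alpha$ in expectation. The expected excess empirical risk is therefore at most $13\alpha$.

By Theorem~\ref{thm:comp}, the $v$ releases of one step are $(1,(v+1)\delta_1)$-DP with respect to the minibatch. They are thus $(2b/n,(v+1)\delta_1)$-DP with respect to $S$. All $T$ steps together are $(\eps,\delta)$-DP once $n\ge Cb\sqrt{T\log(2/\delta)}/\eps$, for an absolute constant $C$. The iterates and the output are functions of the releases. Lemma~\ref{lem:gen} adds $6\alpha$ to the risk, and the number of queries is $bT$.
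\end{proof}

Combining the upper and lower bounds gives our main result.

\begin{theorem}\label{thm:main}
Consider algorithms with excess risk at most $1/128$, with $\eps\le1$ and $\delta=1/(500n^2)$, as $d\to\infty$. Let $\tilde O$ and $\tilde\Omega$ hide powers of $\log\log d$.
\begin{enumerate}
\item Let $v=1$ and $\eps=1$. There is a DP algorithm with $2^{O(\log^*d)}$ samples and $\tilde O(\log^2d)$ queries. An algorithm with private iterates and $\polylog d$ queries needs
\[
n=\Omega\big(\sqrt{\log d}\,/(\log\log d)^{3/2}\big).
\]
With $2^{O(\log^*d)}$ samples, it needs at least $d^{\,2^{-O(\log^*d)}}$ queries.
\item Let $v$, $1/\eps$, $n$ and $Q$ be at most $\polylog d$. An algorithm with private iterates needs
\[
n=\tilde\Omega\big(\sqrt{v\log d}/\eps\big)\qquad\text{and}\qquad Q=\tilde\Omega\big(\sqrt v\log d\big).
\]
One such algorithm attains both bounds up to powers of $\log\log d$.
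\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:hidden} and~\ref{thm:public} with a small constant $\alpha$. Their sample sizes depend polylogarithmically on $1/\delta$, so taking $\delta=1/(500n^2)$ preserves the stated orders.

This value of $\delta$ satisfies the condition of Theorem~\ref{thm:lower} for every $n\ge1$. If $Q\le\polylog d$, then $m=\Omega(\log d/\log\log d)$, which gives all the lower bounds except the last claim of part 1. For that claim, Theorem~\ref{thm:lower} gives $m\le(64n\Lambda)^2$, so $K\ge d^{1/((64n\Lambda)^2+1)}$. Now use $Q=K/(4000\lceil\log_2d\rceil)$.
\end{proof}

\begin{remark}
The separation remains exponential if both algorithms use the same $\delta$. For $\delta=1/\log d$, Theorem~\ref{thm:hidden} needs $(\log\log d)^{1+o(1)}$ samples. Theorem~\ref{thm:lower} still requires $(\log d)^{1/2-o(1)}$, because its condition on $\delta$ can fail only when $n$ is already larger than this.
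\end{remark}

\begin{remark}
By part 2, private iterates allow $Q=\tilde O(n)$ at their best sample size exactly when $\eps=\tilde O(1/\sqrt{\log d})$. For $v=1$ this condition reads $\eps=\tilde O(1/\sqrt n)$, which is the regime of \citet{AMU20}. For $v\ge\log d$, non-private mirror descent needs only $O(\log d)=\tilde O(n)$ queries, so the superlinear cost is due to privacy.
\end{remark}

\begin{remark}
For $v=1$, a single gradient is easy to release, by Theorem~\ref{thm:release}. The lower bound comes from the long adaptive search that a non-smooth loss can force. Some limit on $Q$ is necessary, since an algorithm could otherwise query every sample on a fixed fine net of $\cW$ and learn the losses without revealing anything.
\end{remark}

\section{Conclusion}

We showed that adapting the potential and the noise cannot make noisy mirror descent optimal in every geometry. On the simplex with the Kolmogorov norm, it is nearly the best efficient method with private iterates. Yet a method that hides its iterates uses exponentially fewer samples. On products of simplices, private iterates also force a superlinear number of queries outside a high-privacy regime.

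Our lower bounds concern algorithms whose query points are private and lie in $\cW$. The dimension of the hard instances is exponential in a power of the sample size, and we claim no lower bound for the Euclidean ball. We do not know the sample or oracle complexity for large $v$ when only the output is private. It would also be interesting to characterize the geometries in which hiding the iterates helps.

\appendix

\section{Proof of Lemma~\ref{lem:score}}\label{app:score}

\begin{proof}
Let $P'\subseteq\cW$ be a polytope. Deciding whether it is empty takes no queries. If it is nonempty, run the method of Theorem~\ref{thm:md} on $P'$ for $\lceil2n^2\log d\rceil$ steps with exact subgradients of $\hat F$. By \eqref{eq:dual}, their entries lie in $[-1/v,1/v]$. Evaluating $n\hat F$ at the average iterate gives $n\min_{P'}\hat F$ to within $1$, using $O(n^3\log d)$ queries. This computes $\mu$. It also evaluates $G^+$ or $G^-$ at any one position to within $1$.

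Consider $H=G^-$, which is nondecreasing with values in $[-n,2n]$. Let $H'(q)$ be the estimate just described, and put $H'(0)=-\infty$ and $H'(d+1)=\infty$. For each integer $r\in[-n,2n]$, run bisection on $\{0,\dots,d+1\}$, keeping a left endpoint with $H'\le r$ and a right endpoint with $H'>r$. After $O(\log d)$ evaluations, it finds $q_r$ with $H'(q_r)\le r<H'(q_r+1)$. This does not require $H'$ to be monotone. Since $H$ is monotone, every $q\in[d]$ satisfies
\[
q\le q_r\ \Longrightarrow\ H(q)\le r+1,
\qquad\qquad
q>q_r\ \Longrightarrow\ H(q)>r-1 .
\]

Define $\tilde G^-(q)=\min\{r:q\le q_r\}$, with value $2n+1$ if there is no such $r$. This function is nondecreasing. The first implication gives $H(q)\le\tilde G^-(q)+1$. If $\tilde G^-(q)>-n$, the second implication with $r=\tilde G^-(q)-1$ gives $H(q)>\tilde G^-(q)-2$. If $\tilde G^-(q)=-n$, then $H(q)\ge\tilde G^-(q)$. Hence $|\tilde G^--G^-|\le2$ everywhere.

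Reversing the order of $[d]$ gives a nonincreasing $\tilde G^+$ with $|\tilde G^+-G^+|\le2$. The function $\tilde G=\max\{\tilde G^+,\tilde G^-\}$ is quasi-convex, and by Lemma~\ref{lem:quasi} it is within $2$ of $G$. We made $O(n\log d)$ evaluations, for a total of $O(n^4\log^2d)$ queries.
\end{proof}

\end{document}
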